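# Flip-flopping without assigned sides

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the flip-flopping game of Fournier, Grillo and Tsodikovich, identical candidates start on opposite sides of the center and adjust only toward it. This requires them to agree on who takes which side. We study the game without that agreement. With a uniformly distributed median voter, there is exactly one symmetric equilibrium in ex-ante platforms above the original cost threshold, and no equilibrium, even mixed, below it. In the symmetric equilibrium, more than two thirds of upsets are won by leapfrogging the opponent. We then allow any symmetric single-peaked density that is continuous at its peak and has a finite mean. As the product of the electoral and organizational costs tends to infinity, rescaled symmetric equilibria converge to a single explicit law, and moves toward and away from the center become equally frequent.

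## 1 Introduction

A candidate who may have to react to the polls has a reason to stay away from his opponent. If the two are far apart, a favorable poll settles the race. If they are close, the leader must still defend himself against a late change of platform. Fournier, Grillo and Tsodikovich (2023), henceforth FGT, turn this observation into a theory of moderation: one candidate starts on the left, the other on the right, and every later adjustment points toward the center.

Their two candidates are identical, however, and nothing in the game says which one goes left. Party labels may provide the answer. In a primary or a nonpartisan race they do not. This paper asks how candidates position themselves, and how they flip-flop, when sides have not been assigned.

**Model.** We keep the game of FGT. Candidates choose platforms, observe the median voter, and may then adjust. An adjustment carries an electoral penalty with weight $a$ and an organizational cost $\phi$. FGT consider pure ex-ante platforms. We allow mixed ones and look for equilibria in which both candidates use the same distribution.

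**Results.** With a uniform median voter, such an equilibrium exists exactly when $\phi$ exceeds the threshold $\Psi(a)$ of FGT. It is unique and evolutionarily stable, has no atoms, and is supported on an interval. When $\phi<\Psi(a)$, the game has no equilibrium in mixed strategies, symmetric or not.

**Contribution.** The predictions of the uniform model depend on the assignment of sides in three ways. First, candidates never cross in the pure equilibrium. In the symmetric one, more than two thirds of the victories of the trailing candidate reverse the left-right order of the candidates.

Second, flip-flops need not moderate. Near the threshold, almost all of them end farther from the center than they began. As $a\to\infty$, this share tends to one half.

Third, polarization is no longer monotone in $a$. It vanishes at the threshold, and for large $a$ it has order $a^{-1/2}$, against $a^{-1}$ in the pure equilibrium. For large $a$, candidates who cannot coordinate are thus much farther apart on average than candidates who can. They are worse off, and the median voter is better off.

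**Extension.** For the symmetric single-peaked densities of Section 4, we determine the limit of all symmetric equilibria as $a\phi\to\infty$. The density affects the scale of the platforms but not the shape of their distribution. In the same limit, no equilibrium has a larger order of polarization.

**Literature.** Differentiation that softens a later contest also appears in Eyster and Kittsteiner (2007) and Ashworth and Bueno de Mesquita (2009). Fournier and Francou (2022) study costly moves from exogenous initial positions. The closest precedent for our question is Bester, de Palma, Leininger, Thomas and von Thadden (1996). They point out the coordination problem in Hotelling's location-then-price game and show that mixed equilibria overturn maximal differentiation. Here the lack of coordination can increase differentiation, and it changes the direction of later moves.

Several tools are borrowed. Existence uses finite approximations, as in Dasgupta and Maskin (1986). Deducing uniqueness from a negative definite payoff form is standard for stable games (Hofbauer and Sandholm, 2009). To show that this game has such a form, we combine the energy-distance identity (see Székely and Rizzo, 2013) with an autocorrelation bound of the kind in Boas and Kac (1945). All references to FGT are to their preprint. We have seen only the abstract of the 2025 journal version.

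**Outline.** Section 2 recalls the game, Section 3 treats the uniform case, and Section 4 treats other distributions. The appendix contains the proofs.

## 2 The Model

We center the policy space at $0$. Until Section 4, the median voter $m$ is uniform on $[-1,1]$. The timing is as follows.

1. **First Stage:** Candidates simultaneously choose ex-ante platforms $x_1,x_2\in[-1,1]$, possibly at random.
2. **Information Shock:** Both observe $x_1$, $x_2$ and $m$.
3. **Second Stage:** They simultaneously choose ex-post platforms $y_1,y_2\in\mathbb R$.
4. **Election:** The candidate with the larger value of $-(m-y_i)^2-a(y_i-x_i)^2$ wins. A fair coin breaks ties.

The winner receives $1$, and a candidate with $y_i\ne x_i$ pays $\phi$. Throughout, $a>0$ and $0<\phi<\frac12$. We write
$$\alpha=\sqrt{\frac{1+a}{a}},\qquad \beta=\alpha-1,\qquad \theta=\frac{\alpha-1}{\alpha+1},\qquad \Psi(a)=\frac1{1+4\sqrt{a(1+a)}},$$
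and
$$b=\frac{\phi}{1-\phi}\,\frac{\alpha}{\beta},\qquad c=\frac{2b}{\alpha+1}-\frac12 .$$
Then $c<b$ and
$$2c+1=\frac{\phi}{1-\phi}\,\frac{4\alpha}{\alpha^2-1}.\tag{1}$$
Since $\alpha/(\alpha^2-1)=\sqrt{a(1+a)}$, the number $c$ has the sign of $\phi-\Psi(a)$. Since $\phi<\frac12$,
$$c>0\ \Longrightarrow\ \alpha^2-1<4\alpha\ \Longrightarrow\ \alpha<5.\tag{2}$$

## 3 Equilibrium analysis

We first recall the solution of the second stage. We then solve the first stage and describe the adjustments that result.

### 3.1 Second Stage: Ex-Post Platforms

The following facts are Lemmas 1–2 and Propositions 1–2 of FGT. Let $d_i=|m-x_i|$. If $d_i<d_j$, candidate $i$ is the *favorite* and $j$ is the *challenger*. The adjustment most attractive to the median voter is
$$\hat y_i=\frac{m+ax_i}{1+a},$$
which gives that voter utility $-d_i^2/\alpha^2$.

- If $\alpha d_i<d_j$, the election is *secured*. Nobody moves. The favorite gets $1$ and the challenger $0$.
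- If $d_i<d_j<\alpha d_i$, the election is *open*. The favorite moves to $\hat y_i$ with probability $1-\phi$, and the challenger moves to $\hat y_j$ with probability $\phi$. The challenger wins exactly when he alone moves. Expected payoffs are $1-\phi$ and $0$.
- If $x_1=x_2$, both move and each gets $\frac12-\phi$.

We ignore boundary values of $m$, which have probability zero. These equilibrium payoffs are unique. Like FGT, we disregard payoff-equivalent destinations and let a candidate who moves choose $\hat y_i$.

### 3.2 First Stage: Ex-Ante Platforms

A candidate at $x$ facing an opponent at $z\neq x$ expects
$$v(x,z)=(1-\phi)\,\mathbb P(|m-x|<|m-z|)+\phi\,\mathbb P(\alpha|m-x|<|m-z|),$$
while $v(x,x)=\frac12-\phi$. We extend functions of $(x,z)$ bilinearly to measures.

**Definition 1.** An *equilibrium* is a mixed Nash equilibrium of the game with payoff $v$. Together with the play in Section 3.1, it is subgame perfect. A distribution $\mu$ is a *symmetric equilibrium* if $(\mu,\mu)$ is an equilibrium.

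For $\phi>\Psi(a)$, Proposition 3 of FGT states that the only pure equilibrium, up to relabeling, is $(-\theta,\theta)$. Its election is open with probability $\theta^2$.

**Proposition 1 (The symmetric equilibrium).** *Let $m$ be uniform and $\phi>\Psi(a)$. There is exactly one symmetric equilibrium $\mu$. Moreover:*

*(i) $v(\mu,\nu)>v(\nu,\nu)$ for every distribution $\nu\neq\mu$.*

*(ii) $\mu$ is atomless and symmetric about $0$. Its support is an interval $[-s,s]$ with $\theta<s<1$.*

*(iii) The function $H(x)=2\mu((-\infty,x])-1$ satisfies $H'(\pm s)=0$ and*
$$xH'(x)=cH(x)-\frac b2\big[H(\alpha x+\beta)+H(\alpha x-\beta)\big]\qquad(0<|x|\le s).\tag{3}$$

*(iv) $\mu([-x,x])\ge (x/s)^c$ for $0\le x\le s$.*

*Proof.* See Appendix A.2.

Being the favorite is a constant-sum matter, so the sum of the payoffs depends only on the probability that the election is secured. The main step is to show that this probability is strictly concave in the common distribution of platforms. This gives property (i): in any population that plays another strategy, $\mu$ does better than that strategy.

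FGT show that pure equilibria disappear below the threshold. Randomization does not restore existence.

**Proposition 2 (Non-existence).** *Let $m$ be uniform. If $\phi<\Psi(a)$, there is no equilibrium. If $\phi=\Psi(a)$, there is no symmetric equilibrium.*

*Proof.* See Appendix A.3.

### 3.3 Adjustments along the equilibrium path

Let $X_1,X_2$ be the ex-ante platforms. We measure polarization by $\Delta=\mathbb E|X_1-X_2|$ and write $p$ for the probability of an open election. An open election produces one flip-flop on average, so $p$ is also the expected number of flip-flops. In both the pure and the symmetric equilibrium, each candidate gets $\frac12-\frac\phi2p$.

**Definition 2.** An open election is *inner* if $m$ lies between $x_1$ and $x_2$, and *outer* otherwise. Their probabilities are $p_{\rm in}$ and $p_{\rm out}$. A flip-flop is *moderating* if $|\hat y_i|<|x_i|$ and *radicalizing* if $|\hat y_i|>|x_i|$. The *share* of a type of flip-flop is its expected number divided by $p$.

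In an inner election the candidates approach each other and never cross. In an outer election the favorite moves away from the challenger. A challenger who moves then passes the favorite's ex-ante platform, because $|m-\hat y_j|=d_j/\alpha^2<d_i$.

The challenger wins each open election with probability $\phi^2$. Hence $p_{\rm out}/p$ is the fraction of upsets won by *leapfrogging*, that is, with the left-right order reversed. In the pure equilibrium $p_{\rm out}=0$.

**Proposition 3 (Leapfrogging).** *Let $m$ be uniform and $\phi>\Psi(a)$. In the symmetric equilibrium,*
$$\Delta\le\frac{2c}{2c+1},\qquad p_{\rm in}<\frac{\beta}{4\alpha},\qquad p_{\rm out}\ge\frac{\beta}{2\alpha}>\theta^2 .$$
*In particular, more than two thirds of upsets are won by leapfrogging. Flip-flops are more frequent, and candidates' payoffs are lower, than in the pure equilibrium.*

*Proof.* See Appendix A.4.

Candidates who draw their platforms independently sometimes land close together. The election is then open for most values of $m$, and most of those values lie on the same side of both candidates.

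The next proposition varies the electoral cost. The constant $\ell\approx1.16$ and the independent random variables $U,U'$ are defined in Section 4. They do not depend on $a$ or $\phi$.

**Proposition 4 (Comparative statics).** *Let $m$ be uniform, fix $\phi$, and let $a_\phi$ solve $\Psi(a_\phi)=\phi$. In the symmetric equilibrium:*

*(i) As $a\downarrow a_\phi$, we have $\Delta\to0$ and $p_{\rm out}\to1$, and the share of radicalizing flip-flops tends to $1$.*

*(ii) As $a\to\infty$, that share tends to $\frac12$, and*
$$\Delta\sim\mathbb E|U-U'|\sqrt{\frac{\phi}{2a}},\qquad p\sim p_{\rm out}\sim\frac{\ell}{\sqrt{8a\phi}} .$$

*(iii) For all sufficiently large $a$, the median voter's expected utility is higher than in the pure equilibrium.*

*Proof.* See Appendix A.5.

Polarization is positive on $(a_\phi,\infty)$ and vanishes at both ends, so it is not monotone. In the pure equilibrium it equals $2\theta\sim1/(2a)$, which decreases in $a$ and does not depend on $\phi$.

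## 4 General distributions of the median voter

Call a density $f$ on $\mathbb R$ *regular* if it is even, nonincreasing on $[0,\infty)$, finite and continuous at $0$, and $M=\mathbb E|m|$ is finite. Ex-ante platforms remain in $[-1,1]$. Section 3.1 and the definition of $v$ are unchanged.

To describe the limit, let $h$ solve
$$h''+2uh'+h=0,\qquad h(0)=0,\quad h'(0)=1 .$$
In terms of Kummer's function, $h(u)=u\,{}_1F_1(\frac34;\frac32;-u^2)$. Let $\ell$ be the first positive zero of $h'$, which exists by Lemma 4 below. Let $U,U'$ be independent with density
$$g(u)=\frac{h'(u)}{2h(\ell)}\,\mathbf 1_{\{|u|\le\ell\}} .$$
The relevant scale is
$$\delta=\sqrt{\frac{\phi\beta M}{f(0)}},\qquad\text{where }\beta\sim\frac1{2a}\text{ as }a\to\infty .$$

**Proposition 5 (A common limit law).** *Let $f$ be regular. A symmetric equilibrium exists whenever $\phi>\Psi(a)$. Along any sequence of parameters with $a\phi\to\infty$, and for any choice of symmetric equilibria:*

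*(i) $X_i/\delta$ converges in distribution to $U$, and $\Delta\sim\delta\,\mathbb E|U-U'|$.*

*(ii) $p\sim \ell f(0)\delta/\phi$.*

*(iii) $p_{\rm out}/p\to1$, and the shares of moderating and of radicalizing flip-flops both tend to $\frac12$.*

*Along the same sequence, $\mathbb E|X_1|+\mathbb E|X_2|=O(\delta)$ uniformly over all equilibria, symmetric or not.*

*Proof.* See Appendix A.6.

The square root comes from balancing two losses. Spreading platforms over a width $\delta$ lowers the chance of being the favorite against a centrist by an amount of order $f(0)\delta$. It also leaves the election open with probability of order $\beta M/\delta$, which costs the favorite $\phi$. For a centered normal median voter with standard deviation $\tau$, the scale is $\delta\sim\tau\sqrt{\phi/a}$.

We prove uniqueness at fixed parameters only for the uniform density, and we do not classify asymmetric mixed equilibria.

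## A Proofs

### A.1 Useful Lemmas

Let $f$ be regular, with distribution function $F$. With $\operatorname{sgn}0=0$, define
$$A(x,z)=\operatorname{sgn}(z-x)\Big(F\big(\tfrac{x+z}2\big)-\tfrac12\Big),$$
$$S(x,z)=\mathbb P(\alpha|m-x|<|m-z|)=\Big|F\big(\tfrac{\alpha x+z}{\alpha+1}\big)-F\big(\tfrac{\alpha x-z}{\beta}\big)\Big|,$$
$$\tilde v=(1-\phi)\big(\tfrac12+A\big)+\phi S .$$
Then $A$ is antisymmetric, $S$ is Lipschitz, and $v=\tilde v-\frac\phi2\mathbf 1_{\{x=z\}}$. If $x'\to x$ from the side of the center, or from either side when $x=0$, dominated convergence gives
$$\tilde v(x',\mu)\to\tilde v(x,\mu)+(1-\phi)\,\mu\{x\}\,\big|F(x)-\tfrac12\big|.\tag{A.1}$$
For a function $D$ on $\mathbb R$, put
$$TD(x)=\tfrac12\big[D(\alpha x+\beta)+D(\alpha x-\beta)\big].$$
Unmarked norms and inner products are those of $L^2(\mathbb R)$.

**Lemma 1.** *Let $f$ be regular. The two strategies of an equilibrium have no common atom. If $c>0$, a symmetric equilibrium exists.*

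*Proof.* A common atom $x$ of $(\mu_1,\mu_2)$ must be a best reply to $\mu_2$. By (A.1), non-atoms approaching $x$ from the side of the center earn in the limit at least $\tilde v(x,\mu_2)>v(x,\mu_2)$. This is a contradiction.

For existence, restrict $\tilde v$ to finite grids of $[-1,1]$ whose mesh tends to $0$. Each finite game has a symmetric equilibrium $\mu_n$ (Nash, 1951). Pass to a weak limit $\mu$. Since $A(\mu_n,\mu_n)=0$ and $S$ is continuous, $\tilde v(\mu_n,\mu_n)\to\tilde v(\mu,\mu)$.

If $\mu\{x\}=0$ and grid points $x_n$ tend to $x$, then $\tilde v(x_n,\mu_n)\to\tilde v(x,\mu)$, because $\tilde v$ is bounded and continuous off the diagonal. Thus $\tilde v(x,\mu)\le\tilde v(\mu,\mu)$ at every non-atom. By (A.1), for every $x$,
$$\tilde v(x,\mu)+(1-\phi)\,\mu\{x\}\,\big|F(x)-\tfrac12\big|\le\tilde v(\mu,\mu).$$
Integrating against $\mu$ shows that $\mu$ has no atom except possibly at $0$, and that $\mu$-almost every $x$ maximizes $\tilde v(\cdot,\mu)$.

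Suppose $\mu\{0\}>0$. For small $t>0$, put
$$e_t(z)=\frac{\tilde v(t,z)+\tilde v(-t,z)-2\tilde v(0,z)}{t}.$$
Since $0$ is a maximizer, $\int e_t\,d\mu\le0$. The functions $e_t$ are uniformly bounded. Indeed, $S$ is Lipschitz, $A(\cdot,z)$ is $f(0)$-Lipschitz on $[-t,t]$ when $|z|>t$, and the three values of $A$ are $O(t)$ when $|z|\le t$.

If $z\ne0$ and $f$ is continuous at $z/2$, $z/(\alpha+1)$ and $-z/\beta$, then $e_t(z)\to0$ as $t\downarrow0$. This excludes only countably many nonzero $z$, which form a $\mu$-null set. At $z=0$,
$$e_t(0)\to 2f(0)\Big(\frac{2\phi\alpha}{\alpha^2-1}-\frac{1-\phi}2\Big)=2f(0)(1-\phi)c>0 .$$
Dominated convergence contradicts $\int e_t\,d\mu\le0$. So $\mu$ is atomless, $v(\cdot,\mu)=\tilde v(\cdot,\mu)$, and $\mu$ is a symmetric equilibrium. ∎

**Lemma 2.** *Let $m$ be uniform. For $x,z\in[-1,1]$,*
$$S(x,z)=\frac12+\frac{\alpha}{\alpha^2-1}|x-z|-\frac1{4\beta}\sum_{\sigma=\pm1}|z-\alpha x-\sigma\beta|.\tag{A.2}$$
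*If $\alpha<5$, then $S(\rho,\rho)<0$ for every nonzero finite signed measure $\rho$ on $[-1,1]$ of total mass zero.*

*Proof.* The interval defining $S(x,z)$ has length $2\alpha|x-z|/(\alpha^2-1)$. One endpoint lies in $[-1,1]$, and the other is $e=(\alpha x-z)/\beta$. The part outside $[-1,1]$ has length
$$(|e|-1)^+=\tfrac12\big(|e-1|+|e+1|\big)-1 .$$
Subtracting this length and halving gives (A.2).

Let $\rho_1,\rho_2$ be compactly supported signed measures of mass zero, with distribution functions $D_1,D_2$. Integrating $|x-z|=\int(\mathbf 1_{\{x\le t\}}-\mathbf 1_{\{z\le t\}})^2dt$ gives
$$\iint|x-z|\,d\rho_1(x)\,d\rho_2(z)=-2\langle D_1,D_2\rangle.\tag{A.3}$$
Let $D$ be the distribution function of $\rho$. It vanishes outside $[-1,1)$, and $\|D\|>0$. Apply (A.3) to $\rho$ and its images under $x\mapsto\alpha x\pm\beta$. After a change of variables, (A.2) becomes
$$S(\rho,\rho)=\frac\alpha\beta\Big(\langle D,TD\rangle-\frac2{\alpha+1}\|D\|^2\Big).$$
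By Cauchy–Schwarz, it suffices to prove
$$\alpha\|TD\|^2<\frac{4\alpha}{(\alpha+1)^2}\|D\|^2=(1-\theta^2)\|D\|^2.\tag{A.4}$$

Expanding the square,
$$\alpha\|TD\|^2=\tfrac12\|D\|^2+\tfrac12\int D(t)D(t+2\beta)\,dt .$$
Each progression $t+2\beta\mathbb Z$ meets $[-1,1)$ in at most $N=\lceil1/\beta\rceil$ consecutive points. The largest adjacency eigenvalue of a path on $N$ vertices is $2\cos\frac\pi{N+1}$. Hence all real $\xi_1,\dots,\xi_N$ satisfy
$$\sum_{j<N}\xi_j\xi_{j+1}\le\cos\Big(\frac\pi{N+1}\Big)\sum_{j\le N}\xi_j^2 .$$
Apply this to the values of $D$ on each progression and integrate over $t\in[0,2\beta)$. We obtain
$$\alpha\|TD\|^2\le\Big(1-\sin^2\frac{\pi}{2N+2}\Big)\|D\|^2 .$$
If $N=1$, then $\alpha<5$ gives $\theta<\frac23<\sin\frac\pi4$. If $N\ge2$, then $1/\beta>N-1$ gives
$$\theta=\frac1{1+2/\beta}<\frac1{2N-1}\le\frac1{N+1}\le\sin\frac\pi{2N+2}.$$
In both cases (A.4) follows. ∎

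**Lemma 3.** *Let $m$ be uniform and let $\mu$ be a symmetric equilibrium. Let $[r_-,r_+]$ be the convex hull of its support, and put $H(x)=2\mu((-\infty,x])-1$ and $W=\frac2{1-\phi}v(\cdot,\mu)$.*

*(i) On any open subinterval of $[-1,1]$ of $\mu$-measure zero, $W'=cH-b\,TH$.*

*(ii) On $[r_-,r_+]\setminus\{0\}$, the function $H$ is $C^1$ and $xH'=cH-b\,TH$, with one-sided derivatives at the endpoints.*

*Proof.* By Lemma 1, $H$ is continuous. In the uniform case,
$$A(x,z)=\tfrac14|x-z|-\tfrac x2\operatorname{sgn}(x-z).$$
The derivative of $\int|x-z|\,d\mu(z)$ is $H(x)$. Together with (A.2), this gives
$$W(x)=\Gamma(x)-xH(x),\qquad \Gamma\in C^1,\qquad \Gamma'=(c+1)H-b\,TH .$$
This proves (i).

On a bounded gap of the support, $H$ is constant and $TH$ is nondecreasing, so $W$ is concave. The continuous function $W$ attains its maximum at every point of the support, including both ends of the gap. It is therefore constant on the gap, and hence on all of $[r_-,r_+]$. On that interval $xH$ and $\Gamma$ differ by a constant, which gives (ii). ∎

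**Lemma 4.** *The function $h'$ has a positive zero, and $g$ is a continuous even density. For all $w\in\mathbb R$,*
$$\int(u+w)\operatorname{sgn}(w-u)\,g(u)\,du=\max(\ell,|w|)-2g(w).\tag{A.5}$$
*Moreover, $\|g\|^2=\ell/2$.*

*Proof.* We have $(e^{u^2}h')'=-e^{u^2}h$. If $h'>0$ on $[0,\infty)$, then $h\ge h(1)>0$ on $[1,\infty)$. This forces $e^{u^2}h'\to-\infty$, a contradiction. So $\ell$ exists. Since $h$ is odd and $h'(\ell)=0$, the function $g$ is a continuous even density.

Let $P(w)$ be the left side of (A.5). For $|w|\ge\ell$, it equals $|w|$. For $|w|\le\ell$,
$$P(w)=2w\,\frac{h(w)}{h(\ell)}-\int|u-w|\,g(u)\,du,$$
so $(P+2g)'=(2wh'+h+h'')/h(\ell)=0$. This proves (A.5). The kernel $(u+w)\operatorname{sgn}(w-u)$ is antisymmetric, so $0=\int Pg=\ell-2\|g\|^2$. ∎

### A.2 Proof of Proposition 1

Lemma 1 gives an atomless symmetric equilibrium $\mu$.

*Uniqueness and (i).* Let $\nu\ne\mu$ and $\rho=\nu-\mu$. By (2), Lemma 2 and the antisymmetry of $A$,
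$$0>\phi S(\rho,\rho)=\tilde v(\rho,\rho)=\big[\tilde v(\nu,\nu)-v(\mu,\nu)\big]+\big[v(\mu,\mu)-v(\nu,\mu)\big].$$
The last bracket is nonnegative. Hence $v(\mu,\nu)>\tilde v(\nu,\nu)\ge v(\nu,\nu)$, and $\nu$ is not a symmetric equilibrium.

The reflection of $\mu$ is also a symmetric equilibrium, so it equals $\mu$. Thus $H$ is odd, and the support has convex hull $[-s,s]$ for some $s>0$. Lemma 3 gives (3).

*Part (iv).* The function $TH$ is odd and nondecreasing, hence nonnegative on $[0,\infty)$. By (3), $x^{-c}H(x)$ is nonincreasing on $(0,s]$. Since $H(s)=1$, we get $\mu([-x,x])=H(x)\ge(x/s)^c$.

*The support has no gap.* Otherwise, let $I\subset(-s,s)$ be a longest open interval of measure zero. On $I$, the function $H$ is a constant, which is nonzero by (iv). By (3), $TH=(c/b)H$ is constant on $I$, with $0<|TH|<1$.

Both terms of $TH$ are nondecreasing, so both are constant on $I$. The intervals $\alpha I\pm\beta$ therefore have measure zero. They are longer than $I$ and cannot contain $\pm s$, so they lie outside $[-s,s]$. Then $TH\in\{-1,0,1\}$ on $I$, a contradiction.

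*The endpoints.* By (3), $c-b\,TH(s)=sH'(s-)\ge0$. Since $TH(1)=1$ and $c<b$, we have $s<1$. Moving to the right of $s$ is not profitable, so Lemma 3(i) gives $c-b\,TH(s)\le0$. Hence $H'(s)=0$ and $TH(s)=c/b>0$. The last inequality requires $H(\alpha s-\beta)>-1$. Thus $\alpha s-\beta>-s$, that is, $s>\theta$. ∎

### A.3 Proof of Proposition 2

Suppose $c<0$ and $(\mu_1,\mu_2)$ is an equilibrium. Let $r$ be the largest absolute value in the two supports. By Lemma 1 there is no common atom, so $r>0$. For the same reason, after reflecting and relabeling we may assume that $r\in\operatorname{supp}\mu_1$ and $\mu_2\{r\}=0$.

For $x>z$, the function $\tilde v(\cdot,z)$ is continuous and piecewise linear. The slope of $A$ is $-\frac14$, and that of $S$ is either $\frac{\alpha}{\alpha^2-1}$ or $-\frac{\alpha}{2(\alpha+1)}$. So the slope of $\tilde v$ is at most $(1-\phi)c/2<0$. For $x<z$, its slope is at most a constant $L>0$ independent of $z$. When $z>0$, it jumps downward at $x=z$, where it equals the average of its two limits.

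Choose $\eta\in(0,r/2)$ and put $\gamma=\mu_2([r-2\eta,r])$. On $[r-2\eta,r]$, every difference quotient of $\tilde v(\cdot,\mu_2)$ is at most
$$(1-\gamma)(1-\phi)c/2+\gamma L .$$
This is negative for small $\eta$, since $\gamma\to0$. Because $v\le\tilde v$, a non-atom of $\mu_2$ in $[r-2\eta,r-\eta)$ then earns strictly more than every point of $[r-\eta,r]$. The latter interval has positive $\mu_1$-measure, a contradiction.

Now suppose $c=0$ and $\mu$ is a symmetric equilibrium. After reflecting, its support has maximum $r>0$. For $x<r$ close to $r$, we have $H(\alpha x+\beta)=1$, so $TH(x)\ge0$. Lemma 3(ii) gives $H'(x)\le0$. Since $\mu$ is atomless, it has no mass near $r$, a contradiction. ∎

### A.4 Proof of Proposition 3

Let $G=(1+H)/2$ be the distribution function of $\mu$. Proposition 1(iv) gives $H(x)\ge x^c$ on $[0,1]$, so
$$\Delta=2\int G(1-G)=\int_0^1(1-H^2)\le1-\frac1{2c+1}.$$
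By (1) and $\phi<\frac12$,
$$\frac1{2c+1}>\frac{\beta(\alpha+1)}{4\alpha}>\frac\beta{2\alpha},\qquad\text{so}\qquad\Delta<\frac{\alpha+1}{2\alpha}.$$
An inner open election occurs when $m$ lies between $\frac{\alpha X_1+X_2}{\alpha+1}$ and $\frac{X_1+\alpha X_2}{\alpha+1}$. This interval has length $\theta|X_1-X_2|$. Therefore
$$p_{\rm in}=\frac{\theta\Delta}2<\frac\beta{4\alpha}.$$

For $\sigma=\pm1$, let $G_\sigma$ be the distribution function of $\alpha X_1+\sigma\beta$. Applying (A.3) with both measures equal to $dG-dG_\sigma$ gives
$$\mathbb E|X_2-\alpha X_1-\sigma\beta|=\frac{1+\alpha}2\,\Delta+\|G-G_\sigma\|^2 .$$
Substitute this in $p=1-2S(\mu,\mu)$, using (A.2). The coefficient of $\Delta$ is $\frac{1+\alpha}{2\beta}-\frac{2\alpha}{\alpha^2-1}=\frac\theta2$, so the terms in $\Delta$ add up to $p_{\rm in}$. Hence
$$p_{\rm out}=\frac1{2\beta}\sum_{\sigma=\pm1}\|G-G_\sigma\|^2 .$$
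Since $\mathbb EX_1=0$, the function $G-G_\sigma$ has integral $\sigma\beta$. It vanishes outside $\sigma[-1,2\alpha-1]$, an interval of length $2\alpha$. Cauchy–Schwarz gives $\|G-G_\sigma\|^2\ge\beta^2/(2\alpha)$, so $p_{\rm out}\ge\beta/(2\alpha)$.

Finally, $\beta/(2\alpha)>\theta^2$ is equivalent to $\alpha^2-1<4\alpha$, which holds by (2). ∎

### A.5 Proof of Proposition 4

(i) As $a\downarrow a_\phi$, we have $c\to0$, while $\alpha$ tends to a limit above $1$. By Proposition 1(iv), $X_1,X_2\to0$ in probability. Since $m\neq0$ almost surely, $d_1/d_2\to1$ and $\hat y_i\to m/(1+a_\phi)$ in probability. With probability tending to $1$, the election is therefore open and outer, and $|\hat y_i|>|X_i|$ for both candidates.

(ii) Apply Proposition 5 with $M=f(0)=\frac12$. Its proof does not use Proposition 4.

(iii) Let $d=\min_i|m-X_i|\le2$. The winner gives the median voter a utility between $-d^2$ and $-d^2/\alpha^2$, so this utility is $-d^2+O(1/a)$. Also
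$$d^2=m^2-m(X_1+X_2)-|m|\,|X_1-X_2|+O(X_1^2+X_2^2).$$
In either equilibrium, expected utility is thus
$$-\tfrac13+\tfrac12\Delta+O\big(\mathbb E[X_1^2+X_2^2]+1/a\big).$$
In the pure equilibrium this is $-\frac13+O(1/a)$. In the symmetric one, $\Delta$ has order $\delta$, and (A.10) below gives $\mathbb EX_i^2=o(\delta)$. Since $1/a=o(\delta)$, the claim follows. ∎

### A.6 Proof of Proposition 5

Existence is Lemma 1. Index the sequence by $n$ and put $\varepsilon=\beta/\delta$. Since $a\phi\to\infty$, we have $\alpha\to1$, $\delta\to0$ and $\varepsilon\to0$. The definition of $\delta$ gives
$$\frac{\phi}{f(0)\delta}=\frac1{\varepsilon M}.$$
Take $n$ large enough that $\delta\ell\le1$. We test each equilibrium against the deviation $\delta U$.

**Step 1: the payoff of the deviation.** For $|w|\le1/\delta$, let
$$R_n(w)=\frac2{f(0)\delta}\Big(\mathbb E\,v(\delta U,\delta w)-\frac12\Big).$$
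We claim that there are constants $\kappa,C>0$ such that
$$R_n(w)\ge\kappa|w|-C,\qquad R_n(w)\to R(w):=\max(\ell,|w|)-4g(w)\ \text{ locally uniformly}.\tag{A.6}$$

Off the diagonal, $v=\frac12+A-\phi\,\mathbb P(|m-x|<|m-z|\le\alpha|m-x|)$. Hence $R_n=P_n-2Q_n$, where
$$P_n(w)=\frac{2\,\mathbb EA(\delta U,\delta w)}{f(0)\delta},\qquad Q_n(w)=\frac{\mathbb P\big(|m-\delta U|<|m-\delta w|\le\alpha|m-\delta U|\big)}{\varepsilon M}.$$

Since $f$ is continuous at $0$, the functions $P_n$ converge locally uniformly to the left side of (A.5). For $|w|\le\ell$, we have $|P_n(w)|\le2\ell$. For $\ell\le|w|\le1/\delta$, symmetry and the concavity of $F$ on $[0,1]$ give $P_n(w)\ge\kappa|w|$, with $\kappa=(F(1)-\frac12)/f(0)$.

For $Q_n$, fix $m$ and put $d=|m-\delta w|$. The set of $u$ with $d/\alpha\le|m-\delta u|<d$ consists of two intervals of length $\varepsilon d/\alpha$. If either meets $[-\ell,\ell]$, then $d\le\alpha(|m|+1)$. Thus
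$$0\le Q_n\le2\|g\|_\infty(M+1)/M .$$

Now let $|w|\le K$, where $K\ge\ell$ is fixed. One of the two intervals has endpoint $w$. The average of $g$ on it differs from $g(w)$ by at most $\omega(\varepsilon(|m|+1))$, where $\omega$ is the bounded modulus of continuity of $g$. The other interval lies across $m/\delta$ from $w$. It meets $[-\ell,\ell]$ only if $|m|\le\delta K$, and its $g$-mass is then at most $2\varepsilon\delta K\|g\|_\infty$.

Since $\big|d-|m|\big|\le\delta K$, dominated convergence in $m$ gives $Q_n\to g$ uniformly on $[-K,K]$. This proves (A.6).

In any equilibrium, payoffs sum to at most $1$, and each candidate earns at least what $\delta U$ would give him. So $\sum_i\mathbb ER_n(X_i/\delta)\le0$. By (A.6),
$$\mathbb E|X_1|+\mathbb E|X_2|\le2C\delta/\kappa .$$
This is the last assertion of the proposition.

From now on the equilibria are symmetric. Let $\lambda_n$ be the law of $X_i/\delta$. These laws are tight by the preceding bound. It suffices to prove (i)–(iii) along any subsequence on which $\lambda_n$ converges weakly, say to $\lambda$. The equilibrium payoff is $\frac12-\frac\phi2p$, so
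$$\int R_n\,d\lambda_n+\frac p{\varepsilon M}\le0.\tag{A.7}$$
By (A.6), we also have $\liminf\int R_n\,d\lambda_n\ge\int R\,d\lambda$.

**Step 2: a lower bound on open elections.** Fix $\eta\in(0,1)$, a sign $\sigma$, and a bounded open interval $J$. Let $E(J,\sigma,\eta)$ be the event that the election is open, both $X_i/\delta$ lie in $J$, and $\eta\le\sigma m\le1/\eta$. Define
$$k(t)=\big(F(1/\eta)-F(\eta+|t|)\big)^+,\qquad M_\eta=\int k=2\,\mathbb E\big[(m-\eta)^+\mathbf 1_{\{m\le1/\eta\}}\big].$$
Then $M_\eta\to M$ as $\eta\to0$. The function $k$ is even, continuous, convex on $[0,\infty)$, and vanishes at infinity. Such functions are positive definite (Pólya, 1949). So is $k_\varepsilon(t)=k(t/\varepsilon)/\varepsilon$.

For large $n$ we have $\delta J\subset(-\eta,\eta)$. If $x_1,x_2\in\delta J$ are distinct and $\sigma m>\eta+|x_1-x_2|/\beta$, the election is open. Indeed, the two distances to $m$ differ by $|x_1-x_2|$, which is less than $\beta$ times the smaller one. Therefore, for every continuous $\psi$ with compact support in $J$,
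$$\frac{\mathbb P(E(J,\sigma,\eta))}\varepsilon\ge\iint_{J\times J}k_\varepsilon(u-w)\,d\lambda_n(u)\,d\lambda_n(w)\ge2\int_J k_\varepsilon*\psi\,d\lambda_n-\langle k_\varepsilon*\psi,\psi\rangle .$$
The second inequality is positive definiteness applied to $\lambda_n|_J-\psi(u)\,du$. Since $k_\varepsilon*\psi\to M_\eta\psi$ uniformly,
$$\liminf\frac{\mathbb P(E(J,\sigma,\eta))}\varepsilon\ge M_\eta\Big(2\int\psi\,d\lambda-\|\psi\|^2\Big).\tag{A.8}$$
Add the bounds for the two signs and let $\eta\to0$. For every continuous compactly supported $\psi$,
$$\liminf\frac p{\varepsilon M}\ge4\int\psi\,d\lambda-2\|\psi\|^2.\tag{A.9}$$

**Step 3: identification of the limit.** Take $\psi=g+t\chi$, where $t\in\mathbb R$ and $\chi$ is continuous with compact support. Combine (A.7) and (A.9), and use $R\ge\ell-4g$ and $2\|g\|^2=\ell$. The terms without $t$ cancel, leaving
$$4t\Big(\int\chi\,d\lambda-\int\chi g\Big)-2t^2\|\chi\|^2\le0 .$$
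This holds for every $t$, so the coefficient of $t$ vanishes. Hence $\lambda$ has density $g$.

It follows that $\int R\,d\lambda=-\ell$. Taking $\psi=g$ in (A.9) gives $\liminf p/(\varepsilon M)\ge\ell$. Inequality (A.7) now forces
$$\frac p{\varepsilon M}\to\ell,\qquad\int R_n\,d\lambda_n\to-\ell .$$
The first limit is (ii).

Fix $K>\max(\ell,2C/\kappa)$. The integral of $R_n$ against $\lambda_n$ over $[-K,K]$ also tends to $-\ell$. Outside that interval, $R_n(w)\ge\kappa|w|/2$. Thus $\int_{|w|>K}|w|\,d\lambda_n\to0$, which together with weak convergence proves (i). Since $|X_i|\le1$, it also gives
$$\mathbb EX_i^2\le K^2\delta^2+\delta\int_{|w|>K}|w|\,d\lambda_n=o(\delta).\tag{A.10}$$

**Step 4: the direction of flip-flops.** For small $\eta$, consider the four disjoint events $E(J,\sigma,\eta)$ with $J=\pm(\eta,\ell)$ and $\sigma=\pm1$. Let $\psi$ approach $g\mathbf 1_J$ in $L^2$ in (A.8). Each event then satisfies
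$$\liminf\frac{\mathbb P(E(J,\sigma,\eta))}p\ge\frac{M_\eta}{\ell M}\int_\eta^\ell g^2 ,$$
and the right side tends to $\frac14$ as $\eta\to0$.

For large $n$, on each event we have $\eta\delta<|X_i|<\eta\le|m|$. So the election is outer, and each adjustment $\hat y_i-X_i=(m-X_i)/(1+a)$ has sign $\sigma$. Since $1/(1+a)\le2\beta$, its size is at most $2(1+1/\eta)\varepsilon\delta$. This is less than $\eta\delta$ for large $n$, so no adjustment crosses the center.

Every flip-flop is therefore radicalizing on the two events where $J$ has sign $\sigma$, and moderating on the other two. Each open election produces one flip-flop on average. Letting $\eta\to0$, both shares have lower limit at least $\frac12$, and $p_{\rm out}/p$ has lower limit at least $1$. The two shares sum to at most $1$, which proves (iii). ∎

## References

Ashworth, S. and E. Bueno de Mesquita (2009). Elections with platform and valence competition. *Games and Economic Behavior* 67, 191–216.

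Bester, H., A. de Palma, W. Leininger, J. Thomas and E.-L. von Thadden (1996). A noncooperative analysis of Hotelling's location game. *Games and Economic Behavior* 12, 165–186.

Boas, R. P. and M. Kac (1945). Inequalities for Fourier transforms of positive functions. *Duke Mathematical Journal* 12, 189–206.

Dasgupta, P. and E. Maskin (1986). The existence of equilibrium in discontinuous economic games, I: Theory. *Review of Economic Studies* 53, 1–26.

Eyster, E. and T. Kittsteiner (2007). Party platforms in electoral competition with heterogeneous constituencies. *Theoretical Economics* 2, 41–70.

Fournier, G. and A. Francou (2022). Location games with references. arXiv:2207.14044.

Fournier, G., A. Grillo and Y. Tsodikovich (2023). Strategic flip-flopping in political competition. arXiv:2305.02834. Journal version: *International Economic Review* (2025), doi:10.1111/iere.12778.

Hofbauer, J. and W. H. Sandholm (2009). Stable games and their dynamics. *Journal of Economic Theory* 144, 1665–1693.

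Nash, J. (1951). Non-cooperative games. *Annals of Mathematics* 54, 286–295.

Pólya, G. (1949). Remarks on characteristic functions. *Proceedings of the Berkeley Symposium on Mathematical Statistics and Probability*, 115–123.

Székely, G. J. and M. L. Rizzo (2013). Energy statistics: A class of statistics based on distances. *Journal of Statistical Planning and Inference* 143, 1249–1272.
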